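\documentclass[a4paper,3p,sort&compress,final]{elsarticle}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kS}{\kappa_{\mathcal S}}
\newcommand{\kV}{\kappa_{\mathcal V}}
\newcommand{\kW}{\kappa_{\mathcal W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Waring and polyadic decompositions have equal condition numbers\\ when the rank is at most the order, but not in general}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a Tucker-compressed Waring decomposition of a real symmetric tensor of order $D\ge3$ and rank at most $D$ has the same condition number as the corresponding canonical polyadic decomposition. Dewaele, Breiding, and Vannieuwenhoven conjectured this equality for all ranks and proved it up to rank two. We disprove their conjecture for every $D\ge 3$, with ranks of size $O(D^2)$. For larger ranks, the Waring condition number can be arbitrarily close to one while the polyadic one is arbitrarily large. At every rank, the polyadic condition number is bounded by the Waring condition number of the same vectors in order $D-1$.
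\end{abstract}

\maketitle

\section{Introduction}

A decomposition of a symmetric tensor can be computed with or without enforcing the symmetry of its terms, and with or without first compressing the tensor. We study how these choices affect its sensitivity. Let $Q\in\R^{n\times m}$ have orthonormal columns, let $\W$ be its column space, and consider
\[
\A=\A_1+\dots+\A_R,\qquad \A_r=\alpha_r\,a_r^{\otimes D},\qquad \alpha_r\ne0,\quad a_r\in\W,\quad \|a_r\|=1 .
\]
Following Dewaele, Breiding, and Vannieuwenhoven \cite{DBV}, we can read $\mathfrak a=(\A_1,\dots,\A_R)$ in three ways.
\begin{enumerate}
\item As a \emph{canonical polyadic decomposition (CPD)}, its terms vary in the Segre manifold $\mathcal S$ of all rank-one tensors in $(\R^n)^{\otimes D}$.
\item As a \emph{Waring decomposition (WD)}, they vary in the Veronese manifold $\mathcal V$ of symmetric rank-one tensors.
\item As a \emph{$Q$-compressed Waring decomposition ($Q$-WD)}, they vary in $\mathcal W=\mathcal W_{Q,D}=\mathcal V\cap\W^{\otimes D}$.
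\end{enumerate}
For each of these manifolds $\mathcal M$, the condition number $\kappa_{\mathcal M}(\mathfrak a)$ measures the worst first-order change of the terms relative to the change of their sum. By \cite{BV}, it is the inverse of the least singular value of the Terracini matrix, that is,
\begin{equation}\label{eq:cond}
\kappa_{\mathcal M}(\mathfrak a)^{-2}=\min\Big\{\,\big\|\dot\A_1+\dots+\dot\A_R\big\|^2\ :\ \dot\A_r\in T_{\A_r}\mathcal M,\ \ \sum_{r=1}^R\|\dot\A_r\|^2=1\Big\}.
\end{equation}
Norms of tensors are Frobenius norms, and $\kappa_{\mathcal M}=\infty$ if the minimum is zero. We use \eqref{eq:cond} whether or not $R$ is minimal. Clearly $1\le\kW\le\kV\le\kS$.

The number $\kS$ is invariant under Tucker compression \cite{DBV2}. The main result of \cite[Theorem 1.1]{DBV} is that $\kV\le\sqrt D\,\kW$, and that $\kV$ does not depend on $n$ once $n>m$. It gives no control over perturbations that break the symmetry. As a strengthening, \cite[Conjecture 1.2]{DBV} asserts that $\kV=\kS$ for all WDs of order $D\ge3$, which would make all three numbers equal. This was proved there for $R\le2$ and tested on random cubics. We know of no later progress on the conjecture.

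Our first result extends the comparison with $\kW$ to the CPD. Let $G=[\ip{a_r}{a_s}]_{r,s=1}^R$ be the Gram matrix, $\|G\|$ its spectral norm, and $\rho=\max_{r\ne s}|G_{rs}|$ the coherence.

\begin{theorem}\label{thm:main}
Let $D\ge3$ and $R\ge2$, and let $\mathfrak a$ be as above.
\begin{enumerate}
\item We have $\kW(\mathfrak a)=\kV(\mathfrak a)=\kS(\mathfrak a)$ in each of the following cases:
\[
\textup{(a)}\ R\le D;\qquad \textup{(b)}\ m\le2;\qquad
\textup{(c)}\ \|G\|+\sqrt{(R-1)(\|G\|-1)}\le D-1-D\rho^2 .
\]
\item For every $R$,
\[
\kW(\mathfrak a)=\kV(\mathfrak a)\le\kS(\mathfrak a)\le\kappa_{\mathcal W_{Q,D-1}}\big(a_1^{\otimes D-1},\dots,a_R^{\otimes D-1}\big).
\]
\item If $R\ge D$, then $1-\kS(\mathfrak a)^{-2}\le\frac{R-1}{D-1}\big(1-\kW(\mathfrak a)^{-2}\big)$.
\end{enumerate}
\end{theorem}

The equality of $\kW$ and $\kV$ is an elementary step of the proof; the substance of the theorem is the control of $\kS$. In the cases of part 1, a worst perturbation of the CPD can be chosen symmetric and inside $\W^{\otimes D}$, and $\kS$ can be computed from the $m^D\times Rm$ Terracini matrix of the compressed WD. The upper bound in part 2 is informative only for $D\ge4$, since matrix decompositions with $R\ge2$ are never isolated.

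Some restriction in part 1 is necessary, because the conjecture is false in every order.

\begin{theorem}\label{thm:counter}
Let $D\ge3$.
\begin{enumerate}
\item Put $R_0=4(D-1)^2-1$ if $D$ is odd and $R_0=144D^2$ if $D$ is even. For all $n\ge R\ge R_0$ there are linearly independent unit vectors $a_1,\dots,a_R\in\R^n$ with $\|G\|\le2$, $\rho\le\frac12$, and $\kV(\mathfrak a)<\kS(\mathfrak a)<\infty$.
\item For every $\varepsilon>0$ there are an integer $R$ and linearly independent unit vectors $a_1,\dots,a_R\in\R^R$ with
\[
\kV(\mathfrak a)\le1+\varepsilon\qquad\text{and}\qquad \varepsilon^{-1}\le\kS(\mathfrak a)<\infty .
\]
\end{enumerate}
\end{theorem}

Since the $a_r$ are linearly independent, Kruskal's theorem \cite{Kruskal} shows that these tensors have rank $R$ and that $\mathfrak a$ is their unique CPD. The gap between $\kV$ and $\kS$ persists under small perturbations of the $a_r$. For cubics, the conjecture fails at every rank $R\ge15$.

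Among decompositions with $\|G\|\le2$ and $\rho\le\frac12$, case (c) gives equality when $D\ge4$ and $R\le1+\frac9{16}(D-4)^2$. In this class, the smallest rank of a counterexample is therefore $\Theta(D^2)$. Without such assumptions, we only show that it lies between $D+1$ and $R_0$.

The picture resembles that of Comon's conjecture on the equality of rank and symmetric rank, which holds when the rank is at most the order \cite{ZHQ} but fails in general \cite{WS}. The two questions are different, as the two ranks agree in Theorem~\ref{thm:counter}. Our counterexamples come from linear relations among tensors $(y_r\otimes a_r-a_r\otimes y_r)\otimes a_r^{\otimes D-2}$. For $D=3$, such relations also appear in Li's work on generic partially symmetric ranks \cite{Li}.

\section{Condition number of a $Q$-WD as a CPD}\label{sec:positive}

The idea behind Theorem~\ref{thm:main} is that the symmetric and the symmetry-breaking perturbations are governed by two quadratic forms with the same coefficient matrix. If $R\le D$, testing the first form on a product of linear forms shows that this matrix is positive semidefinite. This makes the second form nonnegative.

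We write $\circ$ for the entrywise product and $G^{\circ k}$ for the entrywise power, where $G^{\circ0}$ is the all-ones matrix $J$. For $x=(x_1,\dots,x_R)\in(\R^n)^R$, put $\|x\|^2=\sum_r\|x_r\|^2$ and $Y_{rs}=\ip{x_r}{a_s}$. For a symmetric $H\in\R^{R\times R}$ and $t\in\R$, define
\[
\Phi^H_t(x)=\sum_{r,s=1}^RH_{rs}\big(G_{rs}\ip{x_r}{x_s}+t\,Y_{rs}Y_{sr}\big),
\qquad\text{and let}\qquad H_\lambda=G^{\circ(D-2)}-\lambda I .
\]
We record three elementary facts. First, with $x\wedge a=x\otimes a-a\otimes x$,
\begin{equation}\label{eq:wedge}
\Phi^H_{-1}(x)=\frac12\sum_{r,s}H_{rs}\ip{x_r\wedge a_r}{x_s\wedge a_s}.
\end{equation}
By the Schur product theorem, $\Phi^H_{-1}\ge0$ whenever $H\succeq0$. Second,
\begin{equation}\label{eq:split}
\Phi_t^H(x+x')=\Phi^H_t(x)+\sum_{r,s}(H\circ G)_{rs}\ip{x_r'}{x_s'}\qquad\text{for }x\in\W^R,\ x'\in(\W^\perp)^R .
\end{equation}
Third, $\sum_{r,s}Y_{rs}^2\le\|G\|\,\|x\|^2$, so that
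\begin{equation}\label{eq:crude}
\Big|\sum_{r\ne s}H_{rs}Y_{rs}Y_{sr}\Big|\le\max_{r\ne s}|H_{rs}|\cdot\|G\|\,\|x\|^2 .
\end{equation}

The following lemma extends to any rank the block decomposition used in \cite[Section 3]{DBV} for $R=2$.

\begin{lemma}\label{lem:forms}
Let $D\ge2$, $\lambda\in\R$, and $H=H_\lambda$. Then
\begin{enumerate}
\item $\kW^{-2}\ge\lambda$ if and only if $\Phi^H_{D-1}\ge0$ on $\W^R$;
\item $\kV^{-2}\ge\lambda$ if and only if $\Phi^H_{D-1}\ge0$ on $(\R^n)^R$;
\item $\kS^{-2}\ge\lambda$ if and only if $\Phi^H_{D-1}\ge0$ and $\Phi^H_{-1}\ge0$ on $(\R^n)^R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The tangent vectors to $\mathcal S$ at $\A_r$ are $\dot\A_r=\sum_{d=1}^Da_r^{\otimes d-1}\otimes x_r^d\otimes a_r^{\otimes D-d}$ with arbitrary $x_r^d\in\R^n$. For all $r,s$, including $r=s$,
\[
\ip{\dot\A_r}{\dot\A_s}=G_{rs}^{D-2}\Big(G_{rs}\sum_d\ip{x_r^d}{x_s^d}+\sum_{d\ne d'}\ip{x_r^d}{a_s}\ip{x_s^{d'}}{a_r}\Big).
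\]
Write $x_r^d=x_r+y_r^d$ with $\sum_dy_r^d=0$. The first sum equals $D\ip{x_r}{x_s}+\sum_d\ip{y_r^d}{y_s^d}$, and the second equals $D(D-1)Y_{rs}Y_{sr}-\sum_d\ip{y_r^d}{a_s}\ip{y_s^d}{a_r}$. As $G_{rr}=1$, we obtain
\begin{equation}\label{eq:master}
\Big\|\sum_r\dot\A_r\Big\|^2-\lambda\sum_r\|\dot\A_r\|^2=D\,\Phi^H_{D-1}(x)+\sum_{d=1}^D\Phi^H_{-1}(y^d).
\end{equation}
The tangent vectors to $\mathcal V$ are obtained with $y^d=0$ for all $d$, and those to $\mathcal W$ by requiring also $x\in\W^R$. All claims now follow from \eqref{eq:cond}. For the necessity of $\Phi^H_{-1}\ge0$, take $x=0$, $y^2=-y^1$, and $y^d=0$ for $d>2$.
\end{proof}

The next lemma is the core of the argument. Its first part uses the classical apolar inner product and its product rule; see, e.g., \cite{Reznick}.

\begin{lemma}\label{lem:key}
Let $t\ge1$ be an integer and let $H$ be a symmetric matrix with $\Phi^H_t\ge0$ on $\W^R$. Then
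\begin{enumerate}
\item[\textup{(i)}] every principal submatrix of $H$ of order at most $t+1$ is positive semidefinite;
\item[\textup{(ii)}] $H\circ G\succeq0$, and $\Phi^H_t\ge0$ on $(\R^n)^R$;
\item[\textup{(iii)}] $\Phi^{H\circ G}_{t+1}\ge0$ on $\W^R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an orthonormal basis $e_1,\dots,e_m$ of $\W$, with coordinates $z_1,\dots,z_m$.

(i) Give $\R[z_1,\dots,z_m]$ the inner product in which the monomials are orthogonal and $\|z^\beta\|^2=\beta_1!\cdots\beta_m!$. Then multiplication by $\ell_r(z)=\ip{a_r}{z}$ is adjoint to the directional derivative $\partial_{a_r}$. Let $L_1,\dots,L_R$ be forms of degree $t$. By the Leibniz rule,
\begin{equation}\label{eq:leibniz}
\ip{\ell_rL_r}{\ell_sL_s}=\ip{L_r}{\partial_{a_r}(\ell_sL_s)}=G_{rs}\ip{L_r}{L_s}+\ip{\partial_{a_s}L_r}{\partial_{a_r}L_s}.
\end{equation}
Let $(P_j)_j$ be an orthonormal basis of the forms of degree $t-1$, and put $x_r^j=\sum_i\ip{\partial_iL_r}{P_j}\,e_i\in\W$. The identities of Parseval and Euler give
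\[
\sum_j\ip{x_r^j}{x_s^j}=\sum_i\ip{\partial_iL_r}{\partial_iL_s}=t\ip{L_r}{L_s},
\qquad
\sum_j\ip{x_r^j}{a_s}\ip{x_s^j}{a_r}=\ip{\partial_{a_s}L_r}{\partial_{a_r}L_s}.
\]
Together with \eqref{eq:leibniz}, this yields
\begin{equation}\label{eq:certificate}
t\sum_{r,s}H_{rs}\ip{\ell_rL_r}{\ell_sL_s}=\sum_j\Phi^H_t(x^j)\ge0 .
\end{equation}
Now let $c\in\R^R$ be supported on a set $S$ of at most $t+1$ indices. The form $F=z_1^{t+1-|S|}\prod_{r\in S}\ell_r$ is nonzero and has degree $t+1$. Choose $L_r=c_rF/\ell_r$ for $r\in S$ and $L_r=0$ otherwise. Then \eqref{eq:certificate} reads $t\,\|F\|^2\,c^THc\ge0$.

(ii) For $c\in\R^R$ we have $\sum_i\Phi^H_t(c_1e_i,\dots,c_Re_i)=(m+t)\,c^T(H\circ G)c$. Hence $H\circ G\succeq0$, and the second claim follows from \eqref{eq:split}.

(iii) Let $k=t+1$. Given $x\in\W^R$, put $y_r^i=\ip{x_r}{e_i}a_r+k\ip{a_r}{e_i}x_r\in\W$. Then
\begin{align*}
\sum_i\ip{y_r^i}{y_s^i}&=(1+k^2)\,G_{rs}\ip{x_r}{x_s}+2k\,Y_{rs}Y_{sr},\\
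\sum_i\ip{y_r^i}{a_s}\ip{y_s^i}{a_r}&=G_{rs}^2\ip{x_r}{x_s}+k(k+2)\,G_{rs}Y_{rs}Y_{sr}.
\end{align*}
It follows that $k(k+1)\,\Phi_k^{H\circ G}(x)=\sum_i\Phi^H_t(y^i)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda=\kW^{-2}$ and $H=H_\lambda$, so that $\Phi^H_{D-1}\ge0$ on $\W^R$. By Lemma~\ref{lem:key}(ii), this form is nonnegative on $(\R^n)^R$, and hence $\kV=\kW$. By Lemma~\ref{lem:forms}, part 1 follows once we show that $\Phi^H_{-1}\ge0$.

In case (a), Lemma~\ref{lem:key}(i) gives $H\succeq0$, and we conclude by \eqref{eq:wedge}. In case (b) we may assume $R>D$. The $R$ tangent spaces to $\mathcal W$ then have total dimension $Rm$, which exceeds the dimension $\binom{m+D-1}{D}$ of the space of symmetric tensors on $\W$. All three condition numbers are infinite.

In case (c) we have $\rho<1$. Renumbering the vectors and changing a sign if necessary, assume $G_{12}=\rho$. Take $x_1=a_2-\rho a_1$, $x_2=\rho a_2-a_1$, and $x_r=0$ for $r>2$. Then
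\[
0\le\Phi^H_{D-1}(x)=2(1-\rho^2)\big(1-\lambda-\rho^{D-2}(D-1-D\rho^2)\big),
\]
so $1-\lambda\ge\rho^{D-2}(D-1-D\rho^2)$. Next, $\sum_sG_{rs}^2=(G^2)_{rr}\le\|G\|$. By the Cauchy--Schwarz inequality, the absolute row sums of $G^{\circ(D-1)}-I$, and thus its norm, are at most $\rho^{D-2}\sqrt{(R-1)(\|G\|-1)}$. By \eqref{eq:wedge}, it suffices to evaluate $\Phi^H_{-1}$ at tuples $y$ with $y_r\perp a_r$. For these, \eqref{eq:crude} gives
\[
\Phi^H_{-1}(y)\ge\Big(1-\lambda-\rho^{D-2}\sqrt{(R-1)(\|G\|-1)}-\rho^{D-2}\|G\|\Big)\|y\|^2\ge0 .
\]

For the last inequality of part 2, let $\mu^{-1/2}$ be its right-hand side and let $H'=G^{\circ(D-3)}-\mu I$. Lemma~\ref{lem:forms} in order $D-1$ shows that $\Phi^{H'}_{D-2}\ge0$ on $\W^R$. Note that $H'\circ G=H_\mu$. Lemma~\ref{lem:key}(ii) gives $H_\mu\succeq0$, so $\Phi_{-1}^{H_\mu}\ge0$. Lemma~\ref{lem:key}(iii), followed by (ii), gives $\Phi^{H_\mu}_{D-1}\ge0$ on $(\R^n)^R$. Hence $\kS^{-2}\ge\mu$.

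For part 3, write $H=(1-\lambda)I+E$, where $E$ has zero diagonal. By Lemma~\ref{lem:key}(i), all $D\times D$ principal submatrices of $H$ are positive semidefinite. Padding them with zeros and adding them up gives
\[
\binom{R-1}{D-1}(1-\lambda)I+\binom{R-2}{D-2}E\succeq0 .
\]
This says that $H_\mu\succeq0$ for $\mu=1-\frac{R-1}{D-1}(1-\lambda)$. Since also $\mu\le\lambda=\kV^{-2}$, Lemma~\ref{lem:forms} and \eqref{eq:wedge} yield $\kS^{-2}\ge\mu$.
\end{proof}

\section{Inequivalence of the CPD and WD}\label{sec:negative}

To prove Theorem~\ref{thm:counter}, we construct linearly dependent configurations and then perturb them. We first justify this reduction.

By \eqref{eq:split} and Lemma~\ref{lem:key}(ii), the conditions of Lemma~\ref{lem:forms} can be tested on the span of the $a_r$. Thus $\kV$ and $\kS$ depend only on $G$ and $D$. Taking the columns of $G^{1/2}$ as the $a_r$ in \eqref{eq:cond} shows that $\kV^{-2}$ and $\kS^{-2}$ are continuous in $G$. Appending a unit vector orthogonal to all the others changes neither of them, because for $D\ge3$ its tangent space is orthogonal to the other tangent spaces.

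Finally, suppose that $\kV<\infty$, and replace $G$ by $(1-\theta)G+\theta I$ with small $\theta>0$. This is the Gram matrix of linearly independent unit vectors in $\R^n$, for any $n\ge R$. Neither $\|G\|$ nor $\rho$ has increased, and $\kV$ is still finite. Moreover, $H_\lambda\succeq0$ for some $\lambda>0$, so $\kS<\infty$ by Lemma~\ref{lem:forms} and \eqref{eq:wedge}. It is therefore enough to find the following, with no requirement of linear independence:
\begin{itemize}
\item for part 1, at most $R_0$ unit vectors with $\|G\|\le2$, $\rho\le\frac12$, and $\kV<\kS$;
\item for part 2, unit vectors with $\kV$ arbitrarily close to $1$ and $\kS=\infty$.
\end{itemize}

\subsection{Counterexamples of quadratic rank}

We start from a configuration with a linear relation and delete one of its vectors. This removes the relation from the symmetric problem, but the CPD can still be perturbed in the direction of the deleted vector.

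\begin{lemma}\label{lem:delete}
Let $a_0,\dots,a_R$ be pairwise non-parallel unit vectors with Gram matrix $\hat G$, and let $\hat H=\hat G^{\circ(D-2)}-\lambda I$. Assume that $\hat H\succeq0$ and that some $c\in\{\pm1\}^{R+1}$ satisfies
\begin{enumerate}
\item[\textup{(i)}] $c^T(\hat H\circ\hat G)c=0$;
\item[\textup{(ii)}] $\Phi^{\hat H}_{D-1}(x)>0$ for all nonzero $x=(x_0,\dots,x_R)$ with $\sum_rc_rx_r=0$.
\end{enumerate}
Then the vectors $a_1,\dots,a_R$ satisfy $\kS^{-2}\le\lambda<\kV^{-2}$.
\end{lemma}

\begin{proof}
Write $\hat H_{rs}=\ip{u_r}{u_s}$. Condition (i) says that $\sum_rc_r\,a_r\otimes u_r=0$. Put $Z(x)=\sum_rx_r\otimes a_r\otimes u_r$, and let $Z(x)'$ be obtained by swapping its first two factors. Then
\[
\Phi^{\hat H}_t(x)=\|Z(x)\|^2+t\,\ip{Z(x)}{Z(x)'} .
\]
So all these forms are invariant under adding a tuple $(c_rw)_{r=0}^R$ with $w\in\R^n$.

A nonzero $x$ with $x_0=0$ is not such a tuple. After subtracting a suitable one, it becomes a nonzero tuple as in (ii). Hence the form $\Phi^{H_\lambda}_{D-1}$ of $a_1,\dots,a_R$ is positive definite, and $\kV^{-2}>\lambda$.

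Next, $\Phi^{\hat H}_{-1}$ vanishes at $(c_ra_0)_{r=0}^R$. Since $a_0\wedge a_0=0$, formula \eqref{eq:wedge} shows that $\Phi^{H_\lambda}_{-1}$ vanishes at $y=(c_ra_0)_{r=1}^R$. For $\mu>\lambda$ we get $\Phi_{-1}^{H_\mu}(y)=-(\mu-\lambda)\sum_{r\ge1}(1-\hat G_{0r}^2)<0$. Thus $\kS^{-2}\le\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}, part 1]
We apply Lemma~\ref{lem:delete} to two classical configurations.

\emph{Odd $D$: two mutually unbiased bases.} Let $N$ be the power of two with $(D-1)^2<N\le2(D-1)^2$. Take the standard basis $e_1,\dots,e_N$ of $\R^N$ and the normalised columns $f_1,\dots,f_N$ of a Hadamard matrix, so that $\ip{e_i}{f_j}=\pm N^{-1/2}$. Then $\|\hat G\|=2$, the coherence is below $\frac12$, and $R=2N-1\le R_0$.

Since $D$ is odd, $\hat G^{\circ(D-2)}=(1-\eta)I+\eta\hat G$ with $\eta=N^{-(D-3)/2}$. Choose $\lambda=1-\eta$, so that $\hat H=\eta\hat G\succeq0$. Let $c$ be $1$ on the $e_i$ and $-1$ on the $f_j$. Condition (i) holds because $\sum_ie_ie_i^T=\sum_jf_jf_j^T$.

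For (ii), let $x_i$ and $x_j'$ be the components of $x$ attached to $e_i$ and $f_j$, and suppose that $\sum_ix_i=\sum_jx_j'$. Dropping the nonnegative terms $Y_{rr}^2$, we find
\[
\eta^{-1}\Phi^{\hat H}_{D-1}(x)\ge\|x\|^2+\frac2N\Big\|\sum_ix_i\Big\|^2-\frac{2(D-1)}{\sqrt N}\sum_{i,j}\big|\ip{x_i}{f_j}\ip{x_j'}{e_i}\big|\ge\Big(1-\frac{D-1}{\sqrt N}\Big)\|x\|^2 .
\]
The last step uses $2|\alpha\beta|\le\alpha^2+\beta^2$ and the orthonormality of both bases. The final constant is positive, which proves (ii).

\emph{Even $D$: a Latin square graph} (see, e.g., \cite{BH}). Let $g$ be the power of two with $\frac32D\le g<3D$, and put $k=4g$. We index the vectors by the plane $\F_k^2$, so $R=k^2-1<R_0$. For each of the $k+1$ directions $\ell$ in this plane, let $P_\ell$ be the matrix that averages over the lines of direction $\ell$. The matrices $\Pi_\ell=P_\ell-J/k^2$ are mutually orthogonal projectors that annihilate the all-ones vector $\one$. Fix a set $\mathcal L$ of $g$ directions and define
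\[
A=k\sum_{\ell\in\mathcal L}P_\ell-gI,\qquad \hat G=\gamma\sum_{\ell\notin\mathcal L}\Pi_\ell,\qquad \gamma=\frac{k^2}{(k+1-g)(k-1)}\le\frac43 .
\]
Here $A$ is the adjacency matrix of the graph in which two points are adjacent when their difference has its direction in $\mathcal L$. The matrix $\hat G$ is positive semidefinite, with unit diagonal and norm $\gamma$. Its off-diagonal entries are $-\hat\rho$ on edges and $\hat\rho\nu$ on non-edges, where
\[
\hat\rho=\frac1{k-1}<\frac12,\qquad \nu=\frac{g-1}{k+1-g}\in\Big(0,\frac13\Big).
\]
Put $\omega=\nu^{D-2}<\frac19$. Since $D$ is even, $\hat G^{\circ(D-2)}$ agrees off the diagonal with
\[
\hat H=\hat\rho^{\,D-2}\big((1-\omega)(A+gI)+\omega J\big)\succeq0 .
\]
The diagonal of $\hat H$ is constant, so $\hat H=\hat G^{\circ(D-2)}-\lambda I$ for some $\lambda$. Take $c=\one$. As $\hat H\hat G=0$, we have $c^T(\hat H\circ\hat G)c=\operatorname{tr}(\hat H\hat G)=0$, which is (i).

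For (ii), observe that $\hat H\circ\hat G=\hat\rho^{\,D-2}\big((1-\omega)(gI-\hat\rho A)+\omega\hat G\big)$, and that $\hat\rho A\preceq\hat\rho(k-g)I\preceq I$ on $\one^\perp$. If $\sum_rx_r=0$, we drop the terms $Y_{rr}^2$ and use \eqref{eq:crude} to obtain
\[
\Phi^{\hat H}_{D-1}(x)\ge\hat\rho^{\,D-2}\Big(\frac89(g-1)-\frac43(D-1)\Big)\|x\|^2 .
\]
The constant is positive because $g-1>\frac32(D-1)$.
\end{proof}

For $D=3$ we have $N=8$ and $\lambda=0$. Thus, the eight standard basis vectors of $\R^8$ together with seven normalised columns of an $8\times8$ Hadamard matrix satisfy $\kV<\infty=\kS$. By the perturbation above, $\kS/\kV$ is unbounded already on the WDs of cubics of rank $15$.

\subsection{Nearly perfectly conditioned WDs with ill-conditioned CPDs}

The second construction uses polynomial phase vectors, a familiar source of incoherent systems \cite{Alltop}. Multiplying entries of such vectors in pairs is inspired by Alon's pseudorandom graphs \cite{Alon}. We need Weil's bounds \cite{Weil}: if $p$ is an odd prime, $\chi$ is the Legendre symbol, $\psi(z)=e^{2\pi\mathrm iz/p}$, and $f\in\F_p[z]$ has degree $k$ with $1\le k<p$, then
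\[
\Big|\sum_{z\in\F_p}\psi(f(z))\Big|\le(k-1)\sqrt p
\qquad\text{and}\qquad
\Big|\sum_{z\in\F_p}\chi(z)\psi(f(z))\Big|\le k\sqrt p .
\]

\begin{proof}[Proof of Theorem~\ref{thm:counter}, part 2]
Put $t=D-1\ge2$ and fix $\eta\in(0,\frac12)$. For all large primes $p$, we construct unit vectors with $\kS=\infty$ and $\kV^{-2}\ge1-2\eta$. Asymptotic notation refers to $p\to\infty$ with $t$ and $\eta$ fixed.

\emph{Step 1: a tight frame.} Let $N=p-1$. The index set is the group $\Gamma=\F_p^t\times\mathbb Z/2$, so $R=2p^t$. For $r=(f_1,\dots,f_t,\sigma)\in\Gamma$, define $v_r\in\mathbb C^N$ and $u_r\in\mathbb C^{N\times N}$ by
\[
v_r(z)=\chi(z)^\sigma\,\psi(f_1z+\dots+f_tz^t)\quad(z\in\F_p^*),\qquad u_r=\frac{v_rv_r^*-I}{\sqrt{N(N-1)}} .
\]
The $u_r$ are unit vectors in the real Euclidean space $\mathbb U$ of Hermitian matrices with zero diagonal. Their Gram matrix $C$ has entries
\[
C_{rs}=\frac{|v_s^*v_r|^2-N}{N(N-1)},
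\]
which depend only on $r-s$. Weil's bounds and $\sum_z\chi(z)=0$ give $C_{rs}=O(p^{-1})$ for $r\ne s$.

Let $0\le k\le t$. The entry of $u_r^{\otimes k}$ at $((y_1,z_1),\dots,(y_k,z_k))$, where $y_i\ne z_i$, is $(N(N-1))^{-k/2}\prod_iv_r(y_i)\overline{v_r(z_i)}$. Average the product over $f_1,\dots,f_k$. The result is zero unless the first $k$ power sums of $y$ and $z$ agree. By Newton's identities, they agree exactly when $z$ is a rearrangement of $y$, and then the product is $1$. Hence
\begin{equation}\label{eq:design}
M_k:=p^{-k}\sum_{f_1,\dots,f_k}u_r^{\otimes k}\quad\text{does not depend on }f_{k+1},\dots,f_t,\sigma .
\end{equation}
For $k=2$, only the entries with $(y_2,z_2)=(z_1,y_1)$ survive. So the $u_r$ form a tight frame of $\mathbb U$, and
\begin{equation}\label{eq:tight}
\|C\|=\frac{R}{N(N-1)}=O(p^{t-2}).
\end{equation}
For $k\ge2$, counting the entries where the $y_i$ are distinct and $z$ is a cyclic shift of $y$ gives $\|M_k\|^2\ge(1-o(1))p^{-k}$. This also holds for $k=0$, as $M_0=1$. The positive semidefinite matrix $C^{\circ k}$ has constant row sums $R\|M_k\|^2$, so
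\begin{equation}\label{eq:mean}
C^{\circ k}\succeq\|M_k\|^2\,\one\one^T\succeq(1-o(1))\,p^{-k}\,\one\one^T\qquad(0\le k\le t,\ k\ne1).
\end{equation}

\emph{Step 2: the spectrum of $C^{\circ t}$.} The characters of $\Gamma$ form an eigenbasis of $C^{\circ t}$, and
\[
\|C^{\circ t}-I\|_F^2=R^2\,O(p^{-2t})=O(1).
\]
For $\theta\in\F_p^*$, the automorphism $f_j\mapsto\theta^jf_j$ of $\Gamma$ preserves $C$, because it sends $v_r(z)$ to $\pm v_r(\theta z)$. A character that is nontrivial on $\F_p^t$ has an orbit of size at least $N/t$ under these automorphisms. Its eigenvalue has at least this multiplicity and is therefore $1+O(p^{-1/2})$. The two remaining characters are $\one$ and $c=((-1)^\sigma)_{r\in\Gamma}$. The first has eigenvalue $R\|M_t\|^2\ge2-o(1)$, and the second has a nonnegative eigenvalue. Consequently,
\begin{equation}\label{eq:spectrum}
C^{\circ t}\succeq(1-o(1))I+\frac1R\big(\one\one^T-cc^T\big).
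\end{equation}

\emph{Step 3: one more coordinate.} Write the Chebyshev polynomial of degree $t$ as
\[
T_t(\xi)=\tau_0+\sum_{j\in\mathcal J}\tau_j\xi^j,\qquad\mathcal J=\{1\le j\le t: j\equiv t \bmod 2\},\qquad|\tau_0|\le1 .
\]
Put $K=(1+\eta^{-1})\sum_{j\in\mathcal J}\tau_j^2\ge1$ and $\delta=\sqrt{K/p}$. Represent $f_t$ in $\{0,\dots,p-1\}$ and $\sigma$ in $\{0,1\}$, and set
\[
\xi_r=\cos\frac{(2f_t+\sigma)\pi}{t}\ \text{ if }f_t<t\lfloor p/t\rfloor,\qquad\xi_r=0\ \text{ otherwise}.
\]
Then $T_t(\xi_r)=c_r$ for all but a fraction $O(p^{-1})$ of the indices. With a unit vector $b$ orthogonal to $\mathbb U$, our vectors in $\mathbb U\oplus\R b$ are
\[
w_r=u_r+\delta\xi_rb,\qquad a_r=w_r/\|w_r\| .
\]
Note that $1\le\|w_r\|^2\le1+K/p$ and that $G_{rs}=O(p^{-1})$ for $r\ne s$.

\emph{Step 4: $\kS=\infty$.} Expand $\sum_rc_rw_r^{\otimes t}$ according to the positions in which $b$ occurs. The part without $b$ vanishes by \eqref{eq:design}. Consider a part with $j$ factors $b$, where $1\le j<t$. Since $c_r$ and $\xi_r$ depend only on $(f_t,\sigma)$, equation \eqref{eq:design} shows that, up to the order of the factors, this part is a multiple of
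\[
\Big(\sum_{i=0}^{2t-1}(-1)^i\cos^j\frac{i\pi}t\Big)\,b^{\otimes j}\otimes M_{t-j}.
\]
The sum in brackets is zero, because $\cos^j$ contains only frequencies of absolute value less than $t$. Thus $\sum_rc_rw_r^{\otimes t}=\beta\,b^{\otimes t}$ for some $\beta\in\R$. The tensors $c_r(b\wedge w_r)\otimes w_r^{\otimes t-1}$ are nonzero and tangent to $\mathcal S$ at $\A_r$. Their sum is $\beta b^{\otimes D}-\beta b^{\otimes D}=0$, so $\kS=\infty$.

\emph{Step 5: a lower bound for $G^{\circ t}$.} The Gram matrix of the $w_r$ is $\tilde G=C+\delta^2\xi\xi^T$. Let $\xi^j$ denote the entrywise power of the vector $\xi$. All terms in the binomial expansion of $\tilde G^{\circ t}$ are positive semidefinite. For $j\in\mathcal J$ we have $t-j\ne1$, and $\delta^{2j}\|M_{t-j}\|^2\ge(1-o(1))K^jp^{-t}\ge K/R$ when $p$ is large. Hence \eqref{eq:mean} gives
\[
\tilde G^{\circ t}\succeq C^{\circ t}+\frac KR\sum_{j\in\mathcal J}\xi^j(\xi^j)^T .
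\]
For a unit vector $h\in\R^R$, let $\zeta_0=\ip{\one}{h}/\sqrt R$ and $\zeta_j=\ip{\xi^j}{h}/\sqrt R$. These numbers lie in $[-1,1]$, and $\ip ch/\sqrt R=\tau_0\zeta_0+\sum_{j\in\mathcal J}\tau_j\zeta_j+O(p^{-1/2})$. By the Cauchy--Schwarz inequality and the choice of $K$,
\[
\frac{\ip ch^2}{R}\le(1+\eta)\zeta_0^2+K\sum_{j\in\mathcal J}\zeta_j^2+o(1),
\]
uniformly in $h$. With \eqref{eq:spectrum}, we obtain $h^T\tilde G^{\circ t}h\ge1-\eta-o(1)$. Since $\|w_r\|=1+O(p^{-1})$, it follows that
\begin{equation}\label{eq:Gt}
G^{\circ t}\succeq(1-\eta-o(1))\,I .
\end{equation}

\emph{Step 6: the bound on $\kV$.} Let $\|x\|=1$ and write $x_r=x_r'+\beta_rb$ with $x_r'\in\mathbb U$. Then $Y=Y'+Y''$, where $Y'_{rs}=\ip{x_r'}{a_s}$ and $Y''_{rs}=\beta_r\ip b{a_s}$. By \eqref{eq:tight},
\[
\|Y'\|_F^2\le\|C\|=O(p^{t-2}),\qquad \|Y''\|_F^2\le R\delta^2=O(p^{t-1}).
\]
In $\sum_{r\ne s}G_{rs}^{t-1}Y_{rs}Y_{sr}$, the terms containing a factor $Y'$ therefore contribute $O(p^{1-t}p^{t-3/2})=o(1)$. The other terms add up to $h^T(G^{\circ(t-1)}-I)h$ with $h_r=\beta_r\ip b{a_r}$, which is at least $-\|h\|^2\ge-\delta^2$. Take $\lambda=1-2\eta$. Dropping the nonnegative terms $Y_{rr}^2$ and using \eqref{eq:Gt}, we arrive at
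\[
\Phi^{H_\lambda}_t(x)\ge\sum_{r,s}(G^{\circ t}-\lambda I)_{rs}\ip{x_r}{x_s}-o(1)\ge\eta-o(1),
\]
uniformly in $x$. For large $p$, Lemma~\ref{lem:forms} gives $\kV^{-2}\ge1-2\eta$.
\end{proof}

\appendix

\section{Partially symmetric decompositions}

Lemma~\ref{lem:key} allows an arbitrary matrix $H$, so it also applies to the partially symmetric decompositions of \cite[Appendix A]{DBV}. For $k=1,\dots,K$, let $\W_k\subseteq\R^{n_k}$ be a subspace, and let
\[
\A_r=\alpha_r\bigotimes_{k=1}^K(a_r^k)^{\otimes d_k}\qquad\text{with unit vectors }a_r^k\in\W_k .
\]
Let $\mathcal{SV}$ be the Segre--Veronese manifold of rank-one tensors with this symmetry. Let $\mathcal W$ be its submanifold with factors in the $\W_k$, and let $\mathcal S$ be the Segre manifold of order $d_1+\dots+d_K$.

\begin{theorem}
If every $d_k$ satisfies $d_k=1$ or $d_k\ge R$, then $\kW=\kappa_{\mathcal{SV}}=\kS$ at $(\A_1,\dots,\A_R)$.
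\end{theorem}

\begin{proof}
Put $\lambda=\kW^{-2}$. As $\mathcal W\subseteq\mathcal{SV}\subseteq\mathcal S$, it suffices to prove that $\Delta=\|\sum_r\dot\A_r\|^2-\lambda\sum_r\|\dot\A_r\|^2$ is nonnegative for all tangent vectors $\dot\A_r$ to $\mathcal S$.

Write the variation of the $d$th factor in the $k$th group as $x_r^k+\tilde x_r^k+y_r^{k,d}$, where $x_r^k\in\W_k$, $\tilde x_r^k\perp\W_k$, and $\sum_dy_r^{k,d}=0$. This splits $\dot\A_r$ into a tangent vector to $\mathcal W$, one part for each $\tilde x^k$, and one part for each $y^k$. The $y^k$-part has zero symmetrisation in the $k$th group, whereas all other parts are symmetric in that group. The $\tilde x^k$-part is orthogonal to $\W_k^{\otimes d_k}$ in the $k$th group, whereas the $\mathcal W$-part and the other $\tilde x^j$-parts lie in it. Parts of different types are thus orthogonal, also for different $r$, and $\Delta$ is the sum of their contributions. The $\mathcal W$-part contributes a nonnegative amount by the choice of $\lambda$.

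Let $G_k$ be the Gram matrix of $a_1^k,\dots,a_R^k$, and let $B_k$ be the entrywise product of the $G_j^{\circ d_j}$ with $j\ne k$. The $\tilde x^k$-part contributes
\[
d_k\sum_{r,s}(P_k)_{rs}\ip{\tilde x_r^k}{\tilde x_s^k},\qquad P_k=G_k^{\circ(d_k-1)}\circ B_k-\lambda I .
\]
If $d_k=1$, there is no $y^k$-part. Evaluating $\Delta$ on the tangent vectors to $\mathcal W$ with $x_r^k=c_rw$, where $w\in\W_k$ is a unit vector and all other variations vanish, gives $c^TP_kc\ge0$. So $P_k\succeq0$.

Otherwise $d_k\ge\max(2,R)$. Put $H_k=G_k^{\circ(d_k-2)}\circ B_k-\lambda I$, and form $\Phi^{H_k}_t$ with the vectors $a_r^k$. As in \eqref{eq:master}, varying only $x^k$ shows that $\Phi^{H_k}_{d_k-1}\ge0$ on $\W_k^R$. Lemma~\ref{lem:key}(i) gives $H_k\succeq0$, and hence $P_k=H_k\circ G_k\succeq0$. The $y^k$-part contributes $\sum_d\Phi^{H_k}_{-1}(y^{k,d})$, which is nonnegative by \eqref{eq:wedge}. Therefore $\Delta\ge0$.
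\end{proof}

\end{document}
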